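# Real proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Antić's framework, every algebra determines a relation "$a$ is to $b$ what $c$ is to $d$" on its elements. The boolean domains studied by Antić yield two known models, due to Klein and to Miclet and Prade. This paper treats the real numbers. We consider all algebras on an open interval whose operations are continuous and either strictly increasing in all arguments or strictly decreasing in all arguments, with at least one operation of rank two or more. We prove that, up to a continuous change of scale, exactly three proportion relations of such algebras satisfy Lepage's postulates. They are the geometric proportion $ad=bc$ and the arithmetic proportion $a+d=b+c$ on the positive reals, and the nominal form of Miclet and Prade's model. For these algebras the postulates therefore imply transitivity and uniqueness of solutions. On the positive reals with addition, the framework reproduces Eudoxus' definition of equal ratios.

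## 1. Introduction

An analogical proportion $a:b::c:d$ states that $a$ relates to $b$ in the way that $c$ relates to $d$. There are two main ways to make this precise. The first is axiomatic. Lepage [Lep03] requires:

1. symmetry: $a:b::c:d\iff c:d::a:b$;
2. central permutation: $a:b::c:d\iff a:c::b:d$;
3. strong inner reflexivity: $a:a::c:d\implies d=c$;
4. strong reflexivity: $a:b::a:d\implies d=b$.

The second is due to Antić [Ant22], who derives a proportion relation from the operations of an arbitrary algebra by comparing the rewrite rules that turn $a$ into $b$ and $c$ into $d$. This relation can violate postulates 2–4. On the booleans, however, the two approaches agree. For every choice of connectives and constants examined in [Ant24a], the postulates hold, and the relation is either Klein's model [Kle82] or Miclet and Prade's [MP09].

The **purpose of this paper** is to determine where the two approaches meet on the real line. The **motivation** is that numerical proportions are the pattern from which the postulates were abstracted, so they are a basic test for any general theory. Previous results are mixed. The arithmetic proportion arises from the successor function [Ant23]. With binary operations, the arithmetic and geometric proportions have been recovered by restricting the rewrite rules to a single occurrence of a single variable on each side [Ant24b, Theorems 18 and 25]. Without that restriction one meets proportions such as $2:0::3:1000$ [Ant22, Example 2].

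We keep all rewrite rules and let the operations vary. A *real domain* is an algebra on an open interval $I$ whose operations are continuous and either strictly increasing in all arguments or strictly decreasing in all arguments. At least one operation must have rank two or more, and constants are allowed. We assume no identities and no differentiability.

Our **main result**, Theorem 7.1, says that a real domain satisfies Lepage's postulates if and only if its proportion relation has one of three forms:

- **(N)** $(a=b$ and $c=d)$ or $(a=c$ and $b=d)$;
- **(G)** $\varphi(a)-\varphi(b)=\varphi(c)-\varphi(d)$, for a homeomorphism $\varphi:I\to\mathbb R$;
- **(A)** $\varphi(a)-\varphi(b)=\varphi(c)-\varphi(d)$, for a homeomorphism $\varphi:I\to(0,\infty)$.

Form (N) is the nominal proportion, which on two elements is Miclet and Prade's model. Form (G) is the geometric proportion on the scale $e^\varphi$. Form (A) is the arithmetic proportion between positive numbers. All three occur. The postulates by themselves allow many other relations, including non-transitive ones (Section 8).

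The **main technical part** consists of Sections 3–7. In Section 3 we show that the postulates exclude constants and negation.

In Section 4 we study domains whose operations are means. Assuming strong reflexivity, we prove that for $a\ne b$,
$$a:b::c:d\iff\text{some continuous automorphism maps $a$ to $c$ and $b$ to $d$.}$$
Thus a single proportion produces a symmetry of the entire algebra.

In Section 5 we treat the remaining domains and construct a scale on which their operations commute with shifts. This scale covers a line or a half-line. Section 6 handles the half-line, where shifts cannot be inverted. In Section 7 we assemble the classification and realize the three forms. Section 8 compares the result with earlier numerical models and with measurement theory.

## 2. Preliminaries

**Definition 2.1.** A ***real domain*** is an algebra $\mathfrak R=(I,F,B)$ in which

1. $I$ is a non-empty open real interval;
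2. $B\subseteq I$ is a set of constants;
3. $F$ is a set of continuous operations on $I$, each strictly increasing in every argument or strictly decreasing in every argument;
4. some operation in $F$ has rank at least two.

We call $\mathfrak R$ ***increasing*** if $B=\emptyset$ and all operations are increasing. We call it ***idempotent*** if moreover $f(x,\dots,x)=x$ for all $f\in F$.

We identify terms with the functions they induce. In an increasing domain, a term is continuous and strictly increasing in each variable that occurs in it. A ***binary term*** is one in which exactly two variables occur. Every real domain has one.

To ***rescale*** a domain is to transport it along a homeomorphism onto another interval. This preserves proportions. It also preserves the notions in Definition 2.1, even when the homeomorphism reverses the order. We write $\mathbf o+r$ for $(o_1+r,\dots,o_k+r)$.

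**Definition 2.2** ([Ant22, Definition 8]). A ***rule*** $s\to t$ is a pair of terms such that each variable of $t$ occurs in $s$. It ***justifies*** the arrow $a\to b$ if $s(\mathbf o)=a$ and $t(\mathbf o)=b$ for some $\mathbf o$. It is ***trivial*** if it justifies all arrows. Let $\uparrow(a\to b)$ be the set of rules justifying $a\to b$.

The ***arrow proportion*** $a\to b:\!\cdot\ c\to d$ holds if either

- (a) all rules in $\uparrow(a\to b)\ \cup\uparrow(c\to d)$ are trivial; or
- (b) $\uparrow(a\to b)\ \cap\uparrow(c\to d)$ contains a non-trivial rule and is not a proper subset of $\uparrow(a\to b)\ \cap\uparrow(c\to d')$ for any $d'$.

The ***proportion*** $a:b::c:d$ holds if all of the following hold:
$$a\to b:\!\cdot\ c\to d,\qquad b\to a:\!\cdot\ d\to c,\qquad c\to d:\!\cdot\ a\to b,\qquad d\to c:\!\cdot\ b\to a.$$

Symmetry is built into this definition, as is *inner symmetry*, $a:b::c:d\iff b:a::d:c$. We will also use the equivalence relation
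$$(a,b)\sim(c,d)\quad:\iff\quad \uparrow(a\to b)=\ \uparrow(c\to d)\ \text{ and }\ \uparrow(b\to a)=\ \uparrow(d\to c).$$
Every automorphism $\theta$ satisfies $(a,b)\sim(\theta a,\theta b)$. The first part of the next lemma is a case of Antić's Uniqueness Lemma [Ant24b, Lemma 7].

**Lemma 2.3.** *In every real domain:*

1. *If $u$ and $v$ are injective unary terms, then $u(a):v(a)::u(c):v(c)$ for all $a,c$.*
2. *If $a\to b:\!\cdot\ c\to d$ holds and $\uparrow(a\to b)\subseteq\ \uparrow(c\to e)$ for some $e$, then $\uparrow(a\to b)\subseteq\ \uparrow(c\to d)$.*
3. *$(a,b)\sim(c,d)$ implies $a:b::c:d$. The converse holds if the domain is idempotent or has a transitive automorphism group.*

*Proof.* (1) The rule $u(x)\to v(x)$ justifies $u(a)\to v(a)$ and $u(c)\to v(c)$, and no other arrow starting at $u(c)$. This gives condition (b). The other three arrow proportions follow in the same way.

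(2) In case (a) the inclusion is clear. In case (b), apply maximality with $d'=e$.

(3) Two arrows with the same justifications satisfy (a) or (b). For the converse, apply (2) to all four arrow proportions. In an idempotent domain take $e=c$, since every rule justifies $c\to c$. In the transitive case take $e=\theta b$, where $\theta$ is an automorphism with $\theta a=c$. ∎

In particular, strong reflexivity implies
$$(a,b)\not\sim(a,d)\qquad\text{whenever }b\ne d.\tag{1}$$

## 3. Constants and negation

On the booleans, constants and negation decide which of the two models appears. On the real line, each of them is incompatible with the postulates.

**Theorem 3.1.** *A real domain satisfying strong inner reflexivity is increasing, and two of its unary terms that agree at one point agree everywhere.*

*Proof.* Let $u,v$ be injective unary terms with $u(a)=v(a)$. Lemma 2.3(1) and strong inner reflexivity give $u(c)=v(c)$ for all $c$.

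If $f$ were a decreasing operation, then $f(x,\dots,x)$ would be a continuous, strictly decreasing self-map of $I$. Such a map agrees with the term $x$ at exactly one point, which we have just excluded.

If $e$ were a constant, take $f\in F$ of rank at least two. The injective terms $f(x,\dots,x)$ and $f(x,e,\dots,e)$ would agree exactly at $e$, which is also excluded.

So the domain is increasing, and all its unary terms are injective. ∎

## 4. Means

Throughout this section $\mathfrak R$ is an idempotent real domain. The value of a term lies between the least and the greatest of its arguments, so every subinterval is a subalgebra. By Lemma 2.3(3), the proportion relation is $\sim$.

**Theorem 4.1** (Automorphism Theorem). *Let $\mathfrak R$ be an idempotent real domain satisfying strong reflexivity. Then $a:b::c:d$ holds if and only if either $a=b$ and $c=d$, or some continuous automorphism maps $(a,b)$ to $(c,d)$.*

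We will extrapolate a given proportion to longer and longer intervals, and show that it induces an isomorphism on each. This takes three lemmas.

For terms $s,t$, define the ***fiber***
$$[s,t](a):=\{t(\mathbf o)\mid s(\mathbf o)=a\},$$
where $\mathbf o$ assigns values to the variables of both terms. Call the pair $(s,t)$ ***nested*** if one of the terms contains all variables of the other. Then $(a,b)\sim(c,d)$ says precisely that
$$b\in[s,t](a)\iff d\in[s,t](c)\qquad\text{for all nested pairs }(s,t).\tag{2}$$

**Lemma 4.2.** *Every fiber $[s,t](a)$ is an interval containing $a$.*

*Proof.* The fiber contains $a$ by idempotence. Rescale so that $I=\mathbb R$. For each $\mathbf o\in\mathbb R^k$, the map $r\mapsto s(\mathbf o+r)$ is continuous and strictly increasing, and it lies between $\min\mathbf o+r$ and $\max\mathbf o+r$. So it takes the value $a$ at a unique point $r(\mathbf o)$.

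The function $r(\mathbf o)$ is continuous: the inequality $r(\mathbf o)<r_0$ is equivalent to the open condition $s(\mathbf o+r_0)>a$, and similarly for $r(\mathbf o)>r_0$. The fiber is the image of $\mathbb R^k$ under $\mathbf o\mapsto t(\mathbf o+r(\mathbf o))$, so it is connected. ∎

Fix a binary term $m$, and put $m_1:=m$ and $m_{n+1}(x,y):=m(x,m_n(x,y))$. For fixed $x,y$, this sequence moves monotonically toward $x$. Its limit is a fixed point of $m(x,\cdot)$, and $x$ is the only such point. Hence
$$\lim_{n\to\infty}m_n(x,y)=x.\tag{3}$$
This argument applies to any idempotent binary term of an increasing domain.

**Lemma 4.3.** *Let $a<b<z$.*

1. *The values $v(a,z)$ of binary terms $v$ are dense in $[a,z]$.*
2. *If $a\le p<q\le z$, there are binary terms $v,w$ with $w(v(a,z),p)<b<w(v(a,z),q)$.*
3. *There are a binary term $w$ and a point $z_1>z$ with $w(a,z_1)=b$.*

*The same statements hold with the order reversed.*

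*Proof.* (1) Let $C$ be the closure of the subalgebra generated by $a$ and $z$. By continuity, $C$ is closed under $m$. If $C\ne[a,z]$, there are $p<q$ in $C$ with no point of $C$ between them. But $m(p,q)$ is such a point. So $C=[a,z]$. Terms with only one variable contribute only the endpoints.

(2) Pick $r\in(p,q)$. By (3), some $w=m_n$ satisfies $w(a,r)<b<w(z,r)$. Hence $w(e,r)=b$ for some $e\in(a,z)$, and so $w(e,p)<b<w(e,q)$. By (1), we may replace $e$ by a nearby value $v(a,z)$.

(3) Choose $n$ with $m_n(a,z)<b$, and then $e\in(a,z)$ with $m_n(e,z)=b$. Fix $z_2>z$, so that $m_n(e,z_2)>b$. By (1), there is a binary term $v$ with $v(a,z)<e$ and $m_n(v(a,z),z_2)>b$. The term $w(x,y):=m_n(v(x,y),y)$ then satisfies $w(a,z)<b<w(a,z_2)$. Now apply the intermediate value theorem. ∎

Call $\theta:K\to K'$ a ***match*** if it is a continuous isomorphism between non-degenerate compact subintervals of $I$, and the endpoints $p,q$ of $K$ satisfy $(p,q)\sim(\theta p,\theta q)$.

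**Lemma 4.4.** *Assume strong reflexivity. Let $(a,b)\sim(c,d)$ with $a\ne b$, and let $w_0(a,z)=b$ for a binary term $w_0$. Then there is a match on the interval with endpoints $a,z$ that maps $a$ to $c$ and $b$ to $d$.*

*Proof.* The rule $x\to x$ shows that $c\ne d$.

*Step 1: extrapolation.* We claim that if $w$ is binary and $w(a,p)=b$, then there is $p'$ with
$$w(c,p')=d\qquad\text{and}\qquad(a,p)\sim(c,p').$$
The rule $w(x,y)\to x$ justifies $b\to a$, and therefore $d\to c$. This provides $p'$ with $w(c,p')=d$. For any terms $s,t$, the pair $(s,w(s,t))$ is nested. Since $w$ is injective in its second argument, (2) gives
$$p\in[s,t](a)\iff b\in[s,w(s,t)](a)\iff d\in[s,w(s,t)](c)\iff p'\in[s,t](c).$$
This proves the claim.

In particular, there is $z'$ with $w_0(c,z')=d$ and $(a,z)\sim(c,z')$. The triples $(a,b,z)$ and $(c,d,z')$ now play symmetric roles. Let $K$ be the compact interval with endpoints $a,z$, ordered from $a$ to $z$. Let $K'$ be the one with endpoints $c,z'$, ordered from $c$ to $z'$. We write $\prec$ for both orders. Terms are increasing with respect to $\prec$, and we have $a\prec b\prec z$ and $c\prec d\prec z'$.

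*Step 2: every binary term $w$ satisfies*
$$w(a,z)\succ b\iff w(c,z')\succ d.\tag{4}$$
Suppose $w(a,z)\succ b$. Then $w(a,p)=b$ for some $p$ with $a\prec p\prec z$. Let $p'$ be given by Step 1. Both $p'$ and $z'$ lie on the same side of $c$ as $d$.

By (1), some nested pair has a fiber over $a$ that contains exactly one of $p$ and $z$. By Lemma 4.2, that point is $p$. The fiber of the same pair over $c$ therefore contains $p'$ but not $z'$. Lemma 4.2 now gives $c\prec p'\prec z'$, whence $w(c,z')\succ w(c,p')=d$. The converse follows by symmetry.

*Step 3: the isomorphism.* Let $v_1,v_2$ be terms with variables among $x,y$, and suppose $v_1(a,z)\prec v_2(a,z)$. By Lemma 4.3(2), there are binary terms $v,w$ such that the terms $w_i:=w(v,v_i)$ satisfy $w_1(a,z)\prec b\prec w_2(a,z)$. By (4),
$$w_1(c,z')\preceq d\prec w_2(c,z'),$$
which forces $v_1(c,z')\prec v_2(c,z')$. The converse again follows by symmetry.

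Hence $v(a,z)\mapsto v(c,z')$ is a well-defined isomorphism between the subalgebras generated by $a,z$ and by $c,z'$, and it preserves $\prec$. These subalgebras are dense in $K$ and $K'$ by Lemma 4.3(1). So the map extends to a homeomorphism $K\to K'$, which preserves the operations by continuity. It sends $a$, $z$ and $b=w_0(a,z)$ to $c$, $z'$ and $d$. ∎

*Proof of Theorem 4.1.* Both alternatives imply $(a,b)\sim(c,d)$. Conversely, let $(a,b)\sim(c,d)$. If $a=b$, the rule $x\to x$ gives $c=d$. Otherwise, Lemmas 4.3(3) and 4.4 provide a match that maps $(a,b)$ to $(c,d)$.

Every match $\theta$ extends to a match whose domain contains any prescribed point. To see this, name the endpoints of its domain $p,q$, so that the prescribed point lies beyond $q$. Lemmas 4.3(3) and 4.4, applied to $(p,q)\sim(\theta p,\theta q)$, give a match on an interval that reaches from $p$ past that point. The new match agrees with $\theta$ at $p$ and $q$. By Lemma 4.3(1) and continuity, it extends $\theta$.

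The inverse of a match is a match, so ranges can be enlarged in the same way. Alternating the two extensions gives an increasing sequence of matches whose domains and ranges both exhaust $I$. Its union is the required automorphism. ∎

## 5. Shifts

We turn to domains that have a unary term other than the identity. Call an increasing domain on $\mathbb R$ or on $(0,\infty)$ ***shift-invariant*** if all its operations satisfy
$$f(\mathbf x+r)=f(\mathbf x)+r\qquad(r\ge0).$$
In such a domain, every unary term has the form $x+\rho$. Let $T$ denote the set of these numbers $\rho$.

**Theorem 5.1.** *Let $\mathfrak R$ be a real domain that is not idempotent and satisfies strong reflexivity and strong inner reflexivity. Then $\mathfrak R$ can be rescaled either to a shift-invariant domain on $\mathbb R$, or to a shift-invariant domain on $(0,\infty)$ with $T$ dense in $[0,\infty)$.*

We use Alimov's extension [Ali50] of Hölder's theorem [Höl01]; see also [Fuc63, Chapter XI].

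> **Alimov's theorem.** Let $M$ be a totally ordered semigroup in which $u<v$ implies $gu<gv$ and $ug<vg$. Suppose that for all $u<v$ there are $n,n'\ge1$ with $v^n>u^{n+1}$ and $u^{n'}<v^{n'+1}$, so that $M$ has no anomalous pair. Then there is a strictly increasing homomorphism $\tau:M\to(\mathbb R,+)$.

Let $M$ be a monoid of continuous, strictly increasing self-maps of $I$, no two of which agree at any point. By the intermediate value theorem, the pointwise order on $M$ is total. Composition on either side preserves this order strictly.

We also need a simple observation. If a continuous self-map $k$ of an upper segment of $I$ satisfies $k(x)>x$ everywhere, then $k^n(x)\to\sup I$, because a limit inside $I$ would be a fixed point. In particular, the powers of any $g>\mathrm{id}$ in $M$ eventually exceed any given member of $M$.

**Lemma 5.2.** *Such a monoid $M$ has a strictly increasing homomorphism $\tau:M\to(\mathbb R,+)$ in each of the following cases:*

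1. *All members of $M$ are bijective.*
2. *All members of $M$ are $\ge\mathrm{id}$, and for all $u<v$ in $M$ there is $k>\mathrm{id}$ in $M$ with $ku\le v$.*

*Proof.* Let $u<v$. In case 1 put $k:=vu^{-1}$, and in case 2 take the given $k$. In both cases $k>\mathrm{id}$ and $v\ge ku$. Moreover, $uk$ and $ku$ are pointwise comparable; in case 1 this holds because $uv$ and $vu$ are. Moving factors past each other gives
$$v^n\ge k^nu^n\ \text{ if }uk\ge ku,\qquad\qquad v^n\ge u^nk^n\ \text{ if }uk\le ku.$$

Choose $e\in I$ and $n$ with $k^n(e)>u(e)$. In case 2 we have $k^n>u$ everywhere, so $v^n>u^{n+1}$. In case 1, evaluate the first inequality at $u^{-n}(e)$, or the second at $e$. This shows $v^n>u^{n+1}$ at one point, and hence everywhere.

The other condition of Alimov's theorem follows in case 1 by reversing the order of $I$. In case 2 it follows from $u<v\le v^2$. ∎

*Proof of Theorem 5.1.* By Theorem 3.1, the domain is increasing, and its unary terms form a monoid $M\ne\{\mathrm{id}\}$ of the kind just described. Fix a binary term $m$.

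In each of two cases we first construct a commutative monoid $N\supseteq M$ that is closed under pointwise application of the operations. We also construct a strictly increasing homomorphism $\tau:N\to\mathbb R$ whose image is dense in $\mathbb R$ or in $[0,\infty)$.

*Case 1: all members of $M$ are bijective.* Lemma 5.2 provides $\tau$, so $M$ is commutative. Then $N:=\{uv^{-1}\mid u,v\in M\}$ is an abelian group, totally ordered pointwise, and $\tau$ extends to it. The group is closed under the operations, as one sees by passing to a common denominator:
$$f(u_1v^{-1},\dots,u_nv^{-1})=f(u_1,\dots,u_n)\,v^{-1}.$$
Put $\delta(x):=m(x,x)$. Every $u>\mathrm{id}$ in $N$ satisfies $\mathrm{id}<\delta^{-1}m(\mathrm{id},u)<u$. So the non-zero group $\tau(N)$ has no least positive element, and it is dense in $\mathbb R$.

*Case 2: some $h\in M$ is not bijective.* After reversing the order if necessary, we have $h>\mathrm{id}$. Write $\ell(g):=\inf g(I)$. Since $h$ is not onto, $\ell(h)\in I$.

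There is no $g<\mathrm{id}$ in $M$. Otherwise $g^n(x)\to\inf I$, so for a fixed $x>\ell(h)$ and large $n$ we would have $hg^n(x)<x$. But $hg^n(\ell(h))>\ell(h)$, so $hg^n$ would cross the identity. Furthermore, every $g>\mathrm{id}$ has a power exceeding $h$. Hence $g$ is not onto, and $\ell(g)\in I$.

We prove three claims.

- *For every $p\in I$ there is $g>\mathrm{id}$ in $M$ with $\ell(g)<p$.*

  Take distinct $a,b,d<p$. By (1), one of the arrows $a\to b$, $b\to a$, $a\to d$, $d\to a$ has a justification $s\to t$. If $s$ has only one variable, then $s$ and $t$ are distinct members of $M$ that both take a value below $p$. One of them is the required $g$.

  Otherwise, identify variables of $s$ to obtain a binary term $w$. By monotonicity, $w(x,x)=s(x,\dots,x)$ takes a value below $p$. If this term is not the identity, it is the required $g$. If it is the identity, put $g_0:=h$ and $g_{n+1}:=w(\mathrm{id},g_n)$. All $g_n$ exceed $\mathrm{id}$, and $g_n(a)\to a<p$ by (3).

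- *For every $n$ there is $g>\mathrm{id}$ in $M$ with $g^n<h$.*

  Let $g_0>\mathrm{id}$ be any member of $M$. By the first claim we can choose, in turn, $g_1>\mathrm{id}$ with $\ell(g_1)<\ell(g_0)$, a point $p$ with $g_1(p)<\ell(g_0)$, and $g_2>\mathrm{id}$ with $\ell(g_2)<p$. Then $g_1g_2$ takes a value below $\ell(g_0)$, so $g_1g_2<g_0$. The smaller of $g_1,g_2$ therefore has square less than $g_0$. Start with $g_0=h$ and iterate.

- *For all $u<v$ in $M$ there is $g>\mathrm{id}$ in $M$ with $gu\le v$.*

  The map $k:=vu^{-1}$ is defined on the upper segment $u(I)$ and satisfies $k(x)>x$ there. Choose $p\in u(I)$ and $n$ with $k^n(p)>h(p)$, and then $g>\mathrm{id}$ with $g^n<h$. If $gu>v$, then $g>k$ on $u(I)$. This would give $g^n(p)>k^n(p)>h(p)$, a contradiction.

Lemma 5.2 now provides $\tau$. Put $N:=M$. By the second claim, the monoid $\tau(N)$ has arbitrarily small positive elements, so it is dense in $[0,\infty)$.

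*Orbits have no gaps.* We continue in both cases. Fix $e\in I$. The orbit $Ne$ is a subalgebra, and so is its closure $C$ in $I$. Suppose that $p<q$ are points of $C$ with no point of $C$ between them. Then $N$ is the union of the non-empty sets
$$N_-:=\{u\mid u(e)\le p\},\qquad N_+:=\{v\mid v(e)\ge q\}.$$
Put $t(x,y,z):=m(x,m(y,z))$ and $g(x):=t(x,x,x)$. We have
$$g(p)<t(p,p,q)<t(p,q,q)<g(q),$$
and the two middle points belong to $C$. So there are $w<w'$ in $N$ with $g(p)<w(e)<w'(e)<g(q)$. For all $u\in N_-$ and $v\in N_+$, it follows that $gu<w<w'<gv$, and hence
$$\tau(v)-\tau(u)>\tau(w')-\tau(w)>0.$$
This contradicts the density of $\tau(N)$.

The orbit approaches $\sup I$, and in Case 1 it also approaches $\inf I$. It is therefore dense in $I$ in Case 1, and in $[e,\sup I)$ in Case 2.

*The scale.* The increasing map $u(e)\mapsto\tau(u)$ now extends to a homeomorphism $\varphi_e$. In Case 1 it maps $I$ onto $\mathbb R$, and in Case 2 it maps $[e,\sup I)$ onto $[0,\infty)$. By continuity,
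$$\varphi_e(u(x))=\varphi_e(x)+\tau(u)\qquad(u\in N).\tag{5}$$

In Case 1 put $\varphi:=\varphi_e$. In Case 2, let $e'<e$. By (5), the difference $\varphi_{e'}-\varphi_e$ is constant on $Ne$, hence on $[e,\sup I)$. So the maps $\varphi_{e'}-\varphi_{e'}(e)$, for $e'\le e$, fit together to a continuous, strictly increasing function $\varphi$ on $I$ that satisfies (5). This function is bounded below, because
$$\varphi(x)=\varphi(h(x))-\tau(h)>\varphi(\ell(h))-\tau(h).$$
After adding a constant, $\varphi$ maps $I$ onto $(0,\infty)$.

Rescale by $\varphi$. For $f\in F$ and $u_1,\dots,u_n\in N$, the map $w:=f(u_1,\dots,u_n)$ belongs to $N$. Thus
$$f\bigl(x+\tau(u_1),\dots,x+\tau(u_n)\bigr)=x+\tau(w)\qquad\text{for all }x.$$
So $f(\mathbf y+r)=f(\mathbf y)+r$ holds for a dense set of tuples $\mathbf y$, and by continuity for all of them. In Case 2, the set $T=\tau(M)$ is dense in $[0,\infty)$. ∎

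## 6. The half-line

In this section $\mathfrak R$ is a shift-invariant domain on $(0,\infty)$ with $T$ dense in $[0,\infty)$. Shifting a pair upward may add justifications, so we replace $\sim$ by the preorder
$$(a,b)\sqsubseteq(c,d)\quad:\iff\quad \uparrow(a\to b)\subseteq\ \uparrow(c\to d)\ \text{ and }\ \uparrow(b\to a)\subseteq\ \uparrow(d\to c).$$
Shift-invariance gives $(a,b)\sqsubseteq(a+r,b+r)$ for all $r\ge0$.

**Theorem 6.1.** *Let $\mathfrak R$ be as above. Suppose that it satisfies strong reflexivity or has an idempotent binary term.*

1. *For $a\le c$, we have $a:b::c:d$ if and only if $(a,b)\sqsubseteq(c,d)$. In that case $b\le d$.*
2. *If $\mathfrak R$ also satisfies central permutation, then $a:b::c:d$ if and only if $a-b=c-d$.*

The proof rests on rules that determine $b$ from $a$ to any prescribed precision.

**Lemma 6.2.** *Under the hypotheses of Theorem 6.1, let $a>0$ and $0<\varepsilon<b$. Then $a\to b$ has a justification $s\to t$ such that $t(\mathbf o)>b-\varepsilon$ for all $\mathbf o$, and $t(\mathbf o)<b+\varepsilon$ whenever $s(\mathbf o)=a$.*

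*Proof.* For a term $s$, define $\rho_s\in T$ by $s(x,\dots,x)=x+\rho_s$. By monotonicity, all values of $s$ exceed $\rho_s$.

Suppose first that some binary term $m$ has $\rho_m<a$. This is the case whenever an idempotent binary term exists. Put $\mu:=m(1+\varepsilon,1)-1$. Then $\mu>\rho_m$, and shift-invariance gives
$$m(x,y)=m(x+1,y+1)-1>\mu\qquad\text{whenever }x\ge\varepsilon.$$
Choose $x_0\in(0,\varepsilon)$ with $b-x_0\in T$ and $x_0+\rho_m<\min(\mu,a)$. As $y$ varies, the values $m(x_0,y)$ fill an open interval around $x_0+\rho_m$. So there is $y_0$ with $m(x_0,y_0)<\min(\mu,a)$ and $\rho:=a-m(x_0,y_0)\in T$. The rule
$$m(x,y)+\rho\ \to\ x+(b-x_0)$$
justifies $a\to b$, and its right side always exceeds $b-\varepsilon$. If its left side equals $a$, then $m(x,y)<\mu$, so $x<\varepsilon$ and the right side is less than $b+\varepsilon$.

Now suppose that no such $m$ exists. Then strong reflexivity holds, and terms with two or more variables take only values above $a$. Choose distinct $b',b''\in(0,\min(a,\varepsilon))$ with $b-b',\,b-b''\in T$. By (1), an arrow between $a$ and one of these points, say $b'$, has a justification. That justification has only one variable. Hence $a=o+\rho$ and $b'=o+\rho'$ for some $o>0$ and $\rho,\rho'\in T$. The rule $x+\rho\to x+\rho'+(b-b')$ has the required properties. ∎

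*Proof of Theorem 6.1.* By Lemma 6.2, every arrow has a non-trivial justification, and
$$\uparrow(a\to b)\subseteq\ \uparrow(c\to d)\quad\implies\quad d\ge b,\ \text{ with }d=b\text{ if }c=a.\tag{6}$$

(1) Let $(a,b)\sqsubseteq(c,d)$. The common justifications of $a\to b$ and $c\to d$ are then all of $\uparrow(a\to b)$, so $a\to b:\!\cdot\ c\to d$ holds. By (6), this set is contained in $\uparrow(a\to b')$ only for $b'=b$, so $c\to d:\!\cdot\ a\to b$ holds as well. The reversed arrows are handled in the same way.

Conversely, let $a:b::c:d$ with $a\le c$. Lemma 2.3(2), with $e=b+c-a$, gives $\uparrow(a\to b)\subseteq\ \uparrow(c\to d)$. By (6), $b\le d$. So the same lemma applies to $b\to a:\!\cdot\ d\to c$, with $e=a+d-b$, and gives the second inclusion.

(2) If $a-b=c-d$, the proportion follows from (1) and symmetry. Now let $a:b::c:d$. By symmetry we may assume $a\le c$, and then $b\le d$. By inner symmetry we may also assume $a\le b$.

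Choose $r\ge0$ with $\rho:=c+r-a\in T$. Since $(a,b)\sqsubseteq(c,d)\sqsubseteq(c+r,d+r)$, part (1) gives $a:b::(c+r):(d+r)$. Central permutation and part (1) then yield
$$(a,c+r)\sqsubseteq(b,d+r).$$
The rule $x\to x+\rho$ justifies $a\to c+r$, and therefore $b\to d+r$. Hence $d-b=c-a$. ∎

## 7. Classification

We can now prove the main result.

**Theorem 7.1** (Real Proportion Theorem). *A real domain satisfies Lepage's postulates if and only if its proportion relation has one of the forms (N), (G), (A). In that case the domain is increasing. In case (N) it is idempotent. In cases (G) and (A), the scale $\varphi$ can be chosen so that the rescaled domain is shift-invariant. The three cases exclude each other, and each of them occurs.*

*Proof.* Relations of the three forms clearly satisfy the postulates. They are distinguished by the equations $a:b::c:x$ with $a\ne b$ and $a\ne c$. In case (N) none of these is solvable, in case (G) all are, and in case (A) some but not all are. Existence is shown in Theorem 7.3 below.

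Let $\mathfrak R$ satisfy the postulates. By Theorem 3.1 it is increasing.

*Suppose that $\mathfrak R$ is idempotent.* Let $G$ be its group of continuous automorphisms. If $\theta\in G$ fixes $a$, then $a:b::a:\theta b$ for all $b$, so $\theta=\mathrm{id}$ by strong reflexivity. Hence distinct members of $G$ agree nowhere. All members are increasing, since a decreasing one would have a fixed point. If $G$ is trivial, Theorem 4.1 gives (N).

Otherwise take $\theta\ne\mathrm{id}$ in $G$. For all $a,b$ we have $a:b::\theta a:\theta b$, so central permutation gives $a:\theta a::b:\theta b$. Since $a\ne\theta a$, Theorem 4.1 provides a member of $G$ that maps $a$ to $b$. Thus $G$ is transitive.

Let $\tau:G\to\mathbb R$ be given by Lemma 5.2, fix $e\in I$, and put $\varphi(\theta e):=\tau(\theta)$ for $\theta\in G$. This is an order isomorphism from $I$ onto a subgroup of $\mathbb R$. That subgroup is densely ordered and Dedekind complete, so it equals $\mathbb R$. After rescaling by $\varphi$, the group $G$ consists of all shifts. So the domain is shift-invariant, and Theorem 4.1 gives (G).

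*Suppose that $\mathfrak R$ is not idempotent.* Rescale it according to Theorem 5.1. If the new universe is $(0,\infty)$, Theorem 6.1 gives (A). If it is $\mathbb R$, all shifts are automorphisms. Then Lemma 2.3(3) and (1) give
$$a:b::c:d\iff(c,b+c-a)\sim(c,d)\iff d=b+c-a,$$
which is (G). ∎

The following is read off from the three forms.

**Corollary 7.2.** *In a real domain satisfying Lepage's postulates:*

1. *$a:b::c:d$ and $c:d::e:f$ imply $a:b::e:f$ (transitivity);*
2. *$a:b::c:d$ and $b:e::d:f$ imply $a:e::c:f$ (inner transitivity);*
3. *every equation $a:b::c:x$ has at most one solution;*
4. *$a:b::b:a$ holds only if $a=b$.*

Each form is realized by at most two familiar operations.

**Theorem 7.3.**

1. *A real domain on $(0,\infty)$ with addition among its operations satisfies Lepage's postulates if and only if it has no constants and $f(\lambda\mathbf x)=\lambda f(\mathbf x)$ for all $f\in F$ and $\lambda>0$. Its proportion relation is then $ad=bc$. This applies in particular to $((0,\infty),+)$.*
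2. *The proportion relation of $\bigl((0,\infty),\frac{x+y}2,\,x+1\bigr)$ is $a+d=b+c$.*
3. *The proportion relation of $\bigl((0,1),\frac{x+y}2,\sqrt{xy}\bigr)$ is (N).*

*Proof.* (1) Suppose there are no constants and all operations are homogeneous. The maps $x\mapsto\lambda x$ are then automorphisms. So the proportion relation is $\sim$, and it holds whenever $ad=bc$. For positive integers $m,n$,
$$mx+y\to nx\ \text{ justifies }\ a\to b\quad\iff\quad mb<na.\tag{7}$$
Hence $(a,b)\sim(c,d)$ implies $a/b=c/d$.

Conversely, assume the postulates. By Theorem 3.1 there are no constants. Lemma 2.3(1) gives $a:na::c:nc$ for all positive integers $n$, so the relation has the form (G) or (A). It also follows that $\varphi(\lambda x)-\varphi(x)$ is independent of $x$ for positive integers $\lambda$. The same then holds for positive rational $\lambda$, and by continuity for all $\lambda>0$. So multiplication by $\lambda$ or by $\lambda^{-1}$ is a non-negative shift on the scale $\varphi$, and it commutes with the operations.

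(2) The domain is shift-invariant, it has an idempotent binary term, and $T$ contains all non-negative dyadic rationals. By Theorem 6.1(1), it suffices to show that $(a,b)\sqsubseteq(c,d)$ implies $b-a=d-c$. For dyadic $\varepsilon\in(0,\frac12)$ and $\rho,\rho'\in T$, the rule
$$\tfrac{x+y}2+\rho\ \to\ (\tfrac12+\varepsilon)x+(\tfrac12-\varepsilon)y+\rho'$$
justifies $a\to b$ exactly when
$$|(b-\rho')-(a-\rho)|<2\varepsilon(a-\rho).$$
We can arrange this by first choosing $\rho$ with $0<a-\rho<b$, and then $\rho'$ close to $b-a+\rho$. The rule then justifies $c\to d$ too, so $|(b-a)-(d-c)|<2\varepsilon(a+c)$. Let $\varepsilon\to0$.

(3) The domain is idempotent, so its proportion relation is $\sim$, which contains (N). Let $(a,b)\sim(c,d)$. If $a=b$, then $c=d$. Otherwise we may assume $a<b$. Let $\lambda$ range over the dyadic rationals in $(0,1)$.

The rule $x^\lambda y^{1-\lambda}\to x$ justifies $b\to a$ exactly when $\lambda<\kappa:=\log b/\log a$. Since $0<\kappa<1$, we get $\log d/\log c=\kappa$, and in particular $c<d$.

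The rule $\lambda x+(1-\lambda)y\to x$ justifies $a\to b$ exactly when $\lambda<a/b$, and likewise for $c\to d$. So $a/b=c/d$. Taking logarithms gives $(1-\kappa)\log a=(1-\kappa)\log c$. Hence $a=c$ and $b=d$. ∎

## 8. Comparison

The following table collects some domains. Rows 2 and 4 are rescalings of rows 1 and 3. Row 6 holds because all affine bijections are automorphisms. Row 7 follows from Lemma 2.3(1) with the terms $x+x$ and $x\cdot x$.

| | Universe | Operations | $a:b::c:d$ | Postulates |
|---|---|---|---|---|
| 1 | $(0,\infty)$ | $x+y$ | $ad=bc$ | hold |
| 2 | $(0,1)$ | $xy$ | $\log a\,\log d=\log b\,\log c$ | hold |
| 3 | $(0,\infty)$ | $\frac{x+y}2,\ x+1$ | $a+d=b+c$ | hold |
| 4 | $(0,\infty)$ | $\bigl(\frac{x^p+y^p}2\bigr)^{1/p},\ (x^p+1)^{1/p}$, with $p\ne0$ | $a^p+d^p=b^p+c^p$ | hold |
| 5 | $(0,1)$ | $\frac{x+y}2,\ \sqrt{xy}$ | nominal | hold |
| 6 | $\mathbb R$ | $\frac{x+y}2$ | $a=b\iff c=d$ | fail |
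| 7 | $(0,\infty)$ | $x+y,\ xy$ | includes $4:4::6:9$ | fail |

**Boolean models.** Of the two models found in [Ant24a], Miclet and Prade's survives on the real line as (N). Klein's formula reappears in row 6, but with more than two elements it violates strong reflexivity. By Corollary 7.2, its characteristic pattern $a:b::b:a$ with $a\ne b$ occurs in no real domain that satisfies the postulates.

**Eudoxus.** Euclid's *Elements* (Book V, Definition 5) declares two ratios equal when $na$ compares with $mb$ as $nc$ compares with $md$, for all positive integers $m,n$. By (7), these comparisons are justifications in $((0,\infty),+)$. Theorem 7.3(1) shows that they determine the proportion relation.

**Numerical analogies.** Rows 1 and 4 recover Lepage and Couceiro's analogy in power $p$ [LC24] for each real $p$. Prade and Richard [PR26] review two graded extensions of the boolean proportion, which are fully true on the arithmetic and on the nominal quadruples, respectively. They also note that a quadruple in both arithmetic and geometric proportion is nominal. Row 5 is in the same spirit.

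They further observe that $H(a,d)=H(b,c)$ defines an analogical proportion for every symmetric function $H$. If $H$ is strictly increasing, all four postulates hold. For $H(x,y)=x+y+\max(x,y)$, this relation contains $0:2::10:11$ and $0:2::20:21$, but not $10:11::20:21$. So Corollary 7.2 does not follow from the postulates, continuity and monotonicity alone. It depends on the relation being generated by justifications.

**Measurement theory.** The construction of a scale from an ordered monoid goes back to Hölder and Alimov. Cohen and Narens [CN79] and Luce and Narens [LN85] showed, under suitable structural conditions, that non-associative monotone operations with a transitive automorphism group can be represented by homogeneous functions. Case (G) has that same representation. Here the automorphisms are derived from the postulates on proportions.

## 9. Future Work

Our proofs use strict monotonicity and the absence of endpoints. They do not cover $\max$, $\min$ or the Łukasiewicz connectives on $[0,1]$. Nor do they cover operations, such as subtraction, that increase in one argument and decrease in another. We also have not described the proportion relations of real domains that violate the postulates.

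Vector domains are a further target. One would like to know which continuous algebras on $\mathbb R^n$ yield the parallelogram rule. The extrapolation step in Lemma 4.4 is purely algebraic and remains available for cancellative operations, but the other steps use the order of the line.

## 10. Conclusion

We determined which models of Lepage's postulates Antić's framework produces in real domains, that is, from continuous operations on an open interval that are strictly increasing or strictly decreasing throughout and are not all unary. Up to a change of scale there are exactly three: the nominal, the arithmetic and the geometric proportion. All three were in use before the framework was defined, and none is built into its definition. The agreement with established models observed on the booleans thus extends to every real domain that satisfies the postulates.
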